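# A Necessary and Sufficient Condition for the Replica-Symmetric Formula for Minimal Investment Risk with Arbitrary Cost under Gaussian Returns

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the replica-symmetric formula gives the true minimal investment risk with cost. Returns are Gaussian and independent over time, and the numbers of periods and assets are proportional. The cost and the bounded feasible set are arbitrary. The risk is any locally Lipschitz function of the return path for which the constraint in the replica-symmetric problem is binding. This covers the variance with a period ratio above one, and every Lipschitz cash-additive risk measure. Neither convexity nor separability is assumed. We attach two noise exponents to each optimal phase of the replica-symmetric problem, and prove that the formula is exact if and only if some phase has zero Gaussian width or has exponents with product at most one. The main step is a converse to Gordon's comparison inequality. For the mean-variance model with period ratio above one and finitely many types of independent assets, it follows that a fixed fee or a concave kink in the cost always invalidates the formula.

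**Keywords:** investment risk with cost, replica symmetry, de Almeida–Thouless condition, Gordon's inequality, noise stability

## 1. Introduction

In the portfolio theory of Markowitz [1], an investor who minimizes a risk estimated from data solves a problem with quenched disorder, and many such problems have been treated by replica analysis. For instance, Ciliberti *et al.* studied absolute deviation and expected shortfall [2]. Varga-Haszonits *et al.* studied the mean-variance model [3], and Kondor *et al.* added an $\ell_1$ penalty [4]. Shinzato added a linear purchasing cost and obtained the minimal investment risk with cost in closed form [5]. That paper proposes unequal purchasing and selling costs, nonlinear costs and general utility functions as the next problems.

These calculations assume replica symmetry (RS). Realistic costs and risks are often nonconvex, and Galluccio *et al.* argued that nonlinear constraints can turn portfolio selection into a spin glass [6]. One therefore needs to know for which problems the RS answer is right. The usual test, due to de Almeida and Thouless [7], is a heuristic test of local stability.

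Several rigorous results bear on this question. Gordon's inequality [8] shows that the RS value is a lower bound. Stojnic [9] and Thrampoulidis *et al.* [10] showed that it is attained for convex problems. Vilucchio *et al.* [11], in the work closest to ours, showed that it is attained for separable nonconvex losses and penalties under the de Almeida–Thouless condition; see also [12]. Montanari and Zhou applied Gordon's inequality to nonconvex target sets [13].

In the other direction, Stojnic improved Gordon's bound in particular models [14], and Toninelli proved the necessity of the de Almeida–Thouless condition in the Sherrington–Kirkpatrick model [15]. Variational formulas have recently been proved for the Ising and spherical perceptrons [16]. To our knowledge, no necessary and sufficient condition for the RS value to be attained is known for general costs and risks.

We give such a condition for Gaussian returns. It measures how fast the optimizers of the RS problem move when its Gaussian fields are perturbed, and it involves no random matrix. For separable costs it becomes the de Almeida–Thouless inequality.

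The proof borrows four ideas: conditioning on matrix–vector products [17, 18], the exponential form of Gordon's inequality [14], the small width of a set of near-maximizers [19], and Gaussian semigroup identities [20]. We combine them with a tensor-power argument, which handles sets having many near-optimizers, and with a reduction that conserves the product of the two exponents.

Section 2 formulates the model and states the theorems. Section 3 studies the noise exponents, and Section 4 proves the theorems. Section 5 applies them, in particular to the cost proposed in [5]. Section 6 concludes.

## 2. Model Setting

Consider $N$ assets and $p$ periods, with $p/N\to\alpha\in(0,\infty)$. The centered returns $x_1,\dots,x_p$ are independent with law $N(0,\Sigma)$, where $\Sigma$ is any positive definite matrix. For a portfolio $w$, put $u=\Sigma^{1/2}w/\sqrt N$. The return path $(x_\mu\cdot w/N)_{\mu\le p}$ equals $Xu$, where $X$ has independent $N(0,1/N)$ entries. The minimal investment risk with cost per asset is

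$$\varepsilon=\inf_{u\in\mathcal W}\{\mathcal R(Xu)+f(u)\}.\tag{1}$$

In [5], $\mathcal R(y)=|y|^2/2$, the cost $f$ is linear, and $\mathcal W$ expresses the budget constraint $\sum_iw_i=N$.

**Assumption A.** The set $\mathcal W$ is nonempty and lies in a ball of fixed radius about the origin. On each such ball, $\mathcal R$ is Lipschitz uniformly in $N$. The numbers $\mathcal R(0)$ and $\inf f$ are bounded in $N$.

A *field* is a vector with independent $N(0,1/N)$ coordinates. For independent fields $h\in\mathbb R^N$ and $h'\in\mathbb R^p$, define

$$\varepsilon^{\rm RS}=\inf\{\mathcal R(|u|h'+r)+f(u):\ u\in\mathcal W,\ |r|\le (h\cdot u)_+\}.\tag{2}$$

This is Gordon's auxiliary problem, and we take it as the definition of the RS value. Section 5 recovers from it the usual saddle-point equations.

All objects are sequences indexed by $N$. Since the data for different $N$ are unrelated, ordinary limits need not exist. We fix a nonprincipal ultrafilter on the integers, and understand $\lim$, $o(1)$ and "for large $N$" along it. Every bounded sequence then has a limit, and ordinary convergence means convergence to the same limit along every such ultrafilter. We write "whp" for "with probability tending to one".

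### Pairs and phases

A *pair* $(T,S)$ consists of nonempty, uniformly bounded sets $T\subset\mathbb R^n$ and $S\subset\mathbb R^{n'}$, with $n,n'=O(N)$, such that $\sup_{u\in T}\big||u|-\rho\big|=o(1)$ for some constant $\rho\ge0$. With $h,h',X$ of matching dimensions, put

$$W=\lim E\sup_{u\in T}h\cdot u,\qquad d=\lim E\operatorname{dist}(\rho h',S),\qquad \operatorname{gap}=\lim E\operatorname{dist}(XT,S).$$

The pair is *critical* if $W=d>0$.

When $T\subset\mathcal W$ and $S\subset\mathbb R^p$, the *level* of the pair is the limit of $\sup_Tf+\sup_S\mathcal R$. A *phase* is a pair of least level among such pairs with $d\le W$. It describes a macroscopic optimum of (2). The problem is *binding* if $d=W$ in every phase.

### Noise exponents

Let $A$ be either set of a critical pair. Its near-optimal points for a field $h$ are

$$A_\delta(h)=\{a\in A:\ |a-\rho h|^2\le\operatorname{dist}(\rho h,A)^2+\delta\}.$$

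For $A=T$ these are the near-maximizers of $h\cdot u$. The *response* $r$ of a point $a$, and its typical length $\ell$, are

$$r=a,\quad \ell=\rho\quad\text{if }A=T;\qquad\qquad r=a-\rho h,\quad \ell=d\quad\text{if }A=S.$$

Write $\hat r=r/|r|$, with $\hat 0=0$. Let $h_t=th+\sqrt{1-t^2}\,z$, where $z$ is an independent field and $t\in[0,1]$. Define

$$Y_\delta(t)=\sup\{\hat r(a,h)\cdot\hat r(\tilde a,h_t):\ a\in A_\delta(h),\ \tilde a\in A_\delta(h_t)\},$$

$$\Omega_A(t)=\lim_{\delta\downarrow0}\lim_N EY_\delta(t),\qquad D_A=\lim_{t\uparrow1}\frac{1-\Omega_A(t)}{1-t}\in[0,\infty].$$

The last limit exists by Lemma 3. We call $D_A$ the *noise exponent*, and use the convention $0\cdot\infty=0$.

Gordon's inequality gives $\operatorname{gap}\ge d-W$. Our first theorem decides when equality holds at the threshold.

**Theorem 1.** *A critical pair has $\operatorname{gap}=0$ if and only if $D_TD_S\le1$.*

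**Theorem 2.** *Under Assumption A, a phase exists, and $\varepsilon$ and $\varepsilon^{\rm RS}$ converge in probability to constants $\bar\varepsilon\ge\bar\varepsilon^{\rm RS}$. If the problem is binding, then*

$$\bar\varepsilon=\bar\varepsilon^{\rm RS}\iff\text{some phase has }W=0\text{ or }D_TD_S\le1.$$

*The problem is binding in each of the following cases.*

1. *The risk is cash-additive: $\mathcal R(y+se)=\mathcal R(y)-\kappa s$ for all $y,s$, with a unit vector $e$ and $\kappa>0$ bounded away from zero.*
2. *$\mathcal R(y)=|y|^2/2$ and $\alpha>1$. In this case $D_S=1$ in every phase with $W>0$.*

## 3. Noise Sensitivity Analysis

Moving a set by $o(1)$ in Hausdorff distance changes none of $W$, $d$, $\operatorname{gap}$ and $\Omega$. We may therefore take the sets finite and $T$ exactly on a sphere. The letter $K$ denotes constants independent of $N$ and $\delta$. We use three standard tools; see [21] for the first two.

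- **Concentration.** A 1-Lipschitz function of a field, or of $X$, deviates from its mean by $s$ with probability at most $2e^{-Ns^2/2}$. Hence a field lies whp within $o(1)$ of any set of probability $e^{-o(N)}$.
- **Sudakov's inequality.** A set $B$ contains a $\zeta$-net with at most $\exp\{KN(E\sup_{b\in B}z\cdot b)^2/\zeta^2\}$ points.
- **Diagonalization.** If each of countably many conditions holds for large $N$, then the first $j(N)$ hold together for some $j(N)\to\infty$. By Fubini's theorem, given countably many whp events, we can therefore freeze one field at a deterministic value for which they all remain whp. We call such a value *generic*.

A subset $C\subset A$ is *full* if $E\operatorname{dist}(\rho h,C)=E\operatorname{dist}(\rho h,A)+o(1)$. Then $C_\delta(h)\subset A_{2\delta}(h)$ whp for fixed $\delta>0$, so

$$\Omega_C\le\Omega_A.\tag{3}$$

**Lemma 1.** *For each $t$ and $\zeta>0$ there are $\delta_0,c_0>0$ such that $P(Y_{\delta_0}(t)>\Omega_A(t)+\zeta)\le e^{-c_0N}$ for large $N$. Moreover, $Y_\delta(t)\to\Omega_A(t)$ in probability if $\delta\to0$ slowly enough.*

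*Proof.* If the first claim fails, diagonalization gives $\delta=o(1)$ for which $Y_\delta(t)>\Omega_A(t)+\zeta$ has probability $e^{-o(N)}$. Remove from this event the exponentially unlikely part on which some response is shorter than $\ell/2$. Whp, $(h,z)$ is within $o(1)$ of what remains.

Both $r$ and $|a-\rho h|^2-\operatorname{dist}(\rho h,A)^2$ are $K$-Lipschitz in $h$. Hence $Y_{\delta+o(1)}(t)\ge\Omega_A(t)+\zeta-o(1)$ whp, contradicting the definition of $\Omega_A$.

For slowly decaying $\delta$ we have $EY_\delta(t)\ge\Omega_A(t)-o(1)$. Since $|Y_\delta|\le1$, the first claim now gives the second. ∎

**Lemma 2.** *We have $E\max_{a\in A_\delta(h)}z\cdot a\le K\sqrt\delta$. Consequently, if $\delta=o(1)$, then whp $\max_{A_\delta(h)}|z\cdot a|=o(1)$ and $A_\delta(h)$ contains an $o(1)$-net with $e^{o(N)}$ points.*

*Proof.* Let $F(h)=\max_{a\in A}(h\cdot a-|a|^2/2\rho)$. For $s>0$,

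$$s\max_{A_\delta(h)}z\cdot a\le F(h+sz)-F(h)+\delta/2\rho.$$

Since $h+sz$ has the law of $\sqrt{1+s^2}\,h$, the right side has mean at most $K(s^2+\delta)$. Take $s=\sqrt\delta$. The consequences follow from the symmetry of $z$, concentration, and the inequalities of Markov and Sudakov. ∎

The near-optimal points that realize $\Omega_A$ may depend on both fields, and may lie in different parts of $A$. The next lemma controls this freedom.

**Lemma 3.**

(a) *$\Omega_A$ is nonnegative and nondecreasing, and $\log\Omega_A(t)$ is convex in $\log t$. In particular, $\Omega_A$ is continuous on $(0,1)$, and $\log\Omega_A(t)/\log t$ increases to $D_A$ as $t\uparrow1$.*

(b) *If $D_A<\infty$ and $A$ is partitioned into $e^{o(N)}$ cells, then some cell $C$ is full and has $D_C=D_A$.*

*Proof.* Take $\delta\to0$ slowly enough for Lemma 1 at any prescribed countable set of values of $t$. Let $\mathcal N(h)$ be the net from Lemma 2, with at most $L=e^{o(N)}$ points, and let it be empty when no such net exists. In (b), enlarge $L$ to exceed the number of cells. Choose an even integer $q$ with $1+\log L\ll q\ll N$, and put

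$$F_q(h)=\sum_{a\in\mathcal N(h)}\hat r(a,h)^{\otimes q},\qquad Z_q(t)=E\langle F_q(h),F_q(h_t)\rangle=E\sum_{a,\tilde a}x^q,$$

where $x=\hat r(a,h)\cdot\hat r(\tilde a,h_t)$. By the Hermite expansion, $Z_q$ is a power series in $t$ with nonnegative coefficients. So is $Z_{q-1}$. As $q-1$ is odd, this gives

$$Z_q(t)\le E\sum|x|^{q-1}\le2E\sum x_+^{q-1}.\tag{4}$$

Lemma 1 and (4) imply $\lim Z_q(t)^{1/q}\le\Omega_A(t)_+$. At a prescribed $t$, whp some pair of net points has $x=\Omega_A(t)+o(1)$, so $\lim Z_q(t)^{1/q}\ge|\Omega_A(t)|$. Thus

$$\Omega_A(t)=\lim Z_q(t)^{1/q}\ge0.$$

Monotonicity and log-convexity pass from $Z_q$ to $\Omega_A$. Together with $\Omega_A(1)=1$, this proves (a).

For (b), write $D=D_A$. By (a), $\Omega_A(t)\ge t^D$. Choose $t_N\to1$ so slowly that $Z_q(t_N)^{1/q}\ge t_N^{D+o(1)}$ and $L^{1/q}=t_N^{-o(1)}$. Define $Z_q^C$ using only the net points in the cell $C$.

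The quantity $Z_q(t_N)^{1/2}$ is a seminorm of $F_q$, so some cell has $Z_q^C(t_N)\ge L^{-2}Z_q(t_N)$. Also $Z_q^C(1)\le L^2$. Fix $t\in(0,1)$ and write $t_N=t^\sigma$. Hölder's inequality gives $Z_q^C(t_N)\le Z_q^C(t)^\sigma Z_q^C(1)^{1-\sigma}$, and hence

$$\lim Z_q^C(t)^{1/q}\ge t^D.$$

Inequality (4) also holds for $Z_q^C$. For any $0<\omega<t^D$, it follows that with probability $e^{-o(N)}$ there are $a\in C\cap A_\delta(h)$ and $\tilde a\in C\cap A_\delta(h_t)$ with $x\ge\omega$. By concentration, $C$ is full. Lemma 1 applied to $C$ gives $\Omega_C(t)\ge\omega$. Thus $D_C\le D$, and (3) gives equality. ∎

**Lemma 4.**

(a) *For each $t$ there are $\delta=o(1)$ and a point $a(h)\in A_\delta(h)$, depending on $h$ alone, such that whp some $\tilde a\in A_\delta(h_t)$ satisfies $\hat r(a(h),h)\cdot\hat r(\tilde a,h_t)\ge\Omega_A(t)-o(1)$.*

(b) *For every integer $M\ge2$, we have $\Omega_A(M^{-1/2})^2\le M^{-1}+\Omega_A(0)$.*

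*Proof.* (a) By Lemmas 1 and 2, whp over $h$ there is conditional probability at least $1/2$ that some point of $\mathcal N(h)$ has such a partner $\tilde a$. One net point $a(h)$ then has a partner with conditional probability at least $1/(2L)$. Concentration in $z$ raises this probability to $1-o(1)$, after the $o(1)$ errors are enlarged uniformly in $h$.

(b) Let $h^1,\dots,h^M$ be independent fields and $h=M^{-1/2}\sum_jh^j$. Each $(h,h^j)$ has correlation $t=M^{-1/2}$. By (a), whp there are near-optimal unit responses $\hat r$ for $h$ and $\hat r^j$ for $h^j$, with $\hat r\cdot\hat r^j\ge\Omega_A(t)-o(1)$ for every $j$. By Lemma 1, $\hat r^i\cdot\hat r^j\le\Omega_A(0)+o(1)$ for $i\ne j$. Therefore

$$M^2\Omega_A(t)^2\le\Big|\sum_j\hat r^j\Big|^2+o(1)\le M+M^2\Omega_A(0)+o(1).\qquad∎$$

Call a property of subsets of $A$ *divisible* if it satisfies three conditions:

1. Every set with the property is full.
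2. When such a set is partitioned into $e^{o(N)}$ cells, some cell has the property.
3. If $C^1,C^2,\dots$ have the property, then so does $C^{j(N)}$ for some $j(N)\to\infty$.

If $D_A<\infty$, the property "$C$ is full and $D_C=D_A$" is divisible. Condition 2 is Lemma 3(b). For condition 3, diagonalize the requirements that $C^j$ be full up to $1/j$ and satisfy $EY_{1/j}(t)\ge t^{D_A}-1/j$ at the first $j$ rational $t\in(0,1)$.

A set $C$ is *flat with offset $c$* if $\sup_{a\in C}|a\cdot e-c|=o(1)$ for some unit vector $e$.

**Lemma 5.** *Suppose that $A$ has a divisible property, and let $\tau\in(0,1)$. Then some $C\subset A$ with that property either satisfies $\Omega_C(0)\le\tau$ or is flat with offset $c\ge\tau\ell/2$.*

*Proof.* For fixed $\delta>0$, let $\mathcal M_\delta$ be the set of means $Ea(h)$ of measurable selections $a(h)\in A_\delta(h)$. Such a mean is also the mean of the response, so its norm is at most $3\ell/2$ for small $\delta$ and large $N$. By Lemma 2, $E\sup_{m\in\mathcal M_\delta}z\cdot m\le K\sqrt\delta$. Put

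$$B_\delta=\Big\{a\in A:\ \sup_{m\in\mathcal M_\delta}a\cdot m\ge\tau\ell^2\Big\}.$$

Apply Sudakov's inequality to $\mathcal M_\delta$ with mesh $\tau\ell^2/(4\sup_A|a|)$. It shows that $B_\delta$ is covered by $e^{K\delta N}$ half-spaces $\{a\cdot e\ge\tau\ell/2\}$ with $|e|=1$.

Suppose that $B_\delta$ has the property for arbitrarily small $\delta$. Then it has the property for some $\delta=o(1)$. Cut each half-space into slabs of width $1/N$. This partitions $B_\delta$ into $e^{o(N)}$ cells, and one of them is the required flat set.

Otherwise, $C=A\setminus B_\delta$ has the property for some fixed $\delta$. Apply Lemma 4(a) to $C$ at $t=0$, where $h_0=z$. By Lemma 2, the inner product of the two responses is $a\cdot\tilde a+o(1)$. Freeze a generic $h$. We obtain a deterministic $a\in C$ such that whp

$$\max_{\tilde a\in A_\delta(z)}a\cdot\tilde a\ge\ell^2\Omega_C(0)-o(1).$$

The mean of a maximizer belongs to $\mathcal M_\delta$. Since $a\notin B_\delta$, we conclude that $\Omega_C(0)\le\tau$. ∎

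## 4. Reduction Method

We use Gordon's inequality [8] in the following form. If $T$ lies on the sphere of radius $\rho$ and $\xi\sim N(0,1/N)$ is independent of $X$, then for all real $s$,

$$P\big(\operatorname{dist}(XT,S)+\rho\xi\le s\big)\le P\big(\operatorname{dist}(\rho h',S)-\max_Th\cdot u\le s\big).\tag{5}$$

This is his min-max comparison between $b\cdot(Xu-y)+\rho\xi$ and $b\cdot(\rho h'-y)-h\cdot u$, with the minimum over $(u,y)\in T\times S$ and the maximum over unit vectors $b$. Taking means, and also testing a single $u\in T$, gives

$$d-W\le\operatorname{gap}\le d.\tag{6}$$

**Lemma 6.** *If a critical pair has $\operatorname{gap}=0$, then $\int_0^1\Omega_T\,dt+\int_0^1\Omega_S\,dt\ge1$.*

*Proof.* Let $F_T(h)=\max_Th\cdot u$ and $F_S(h')=-\operatorname{dist}(\rho h',S)$. Almost everywhere, each has gradient $\rho\hat r$, evaluated at the optimal point. Also $EF_T+EF_S=o(1)$. By (5) and $\operatorname{gap}=0$, for fixed $\beta>0$,

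$$\frac{\beta^2\rho^2}{2}-o(1)\le\frac1N\log Ee^{\beta NF_T}+\frac1N\log Ee^{\beta NF_S}.\tag{7}$$

For $A\in\{T,S\}$, take a continuous function $\chi_A\ge\Omega_A+3\zeta$ with $\zeta>0$. Fix $t$, and take $\delta_0$ from Lemma 1. Outside an exponentially unlikely event, $Y_0(t')\le Y_{\delta_0}(t)+\zeta$ for all $t'$ near $t$. Compactness of $[0,1]$ gives $c_0>0$ with

$$\sup_tP(Y_0(t)>\chi_A(t))\le e^{-c_0N}.$$

Let $E_\beta$ be expectation under the density proportional to $e^{\beta NF_A(h)}$. By Gaussian concentration, this density has second moment at most $e^{2\beta^2\rho^2N}$. For $\beta$ below a small fixed $\beta_0$, the event above therefore has tilted probability $o(1)$, uniformly in $t$ and $\beta$.

The covariance identity $\operatorname{Cov}(F,G)=N^{-1}\int_0^1E\,\nabla F(h_t)\cdot\nabla G(h)\,dt$ [20] now gives

$$\frac{\partial}{\partial\beta}\frac1N\log Ee^{\beta NF_A}-EF_A=\beta\int_0^1E_\beta[\nabla F_A(h)\cdot\nabla F_A(h_t)]\,dt\le\beta\rho^2\int_0^1\chi_A\,dt+o(1).$$

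Integrating up to $\beta_0$ and using (7), we find $\int\chi_T+\int\chi_S\ge1$. Since $\Omega_A$ is monotone, $\int\chi_A$ can be made arbitrarily close to $\int\Omega_A$. ∎

Write $\Delta_A(s)=1-\Omega_A(1-s)$ for $s\in[0,1]$. This function is nondecreasing, takes values in $[0,1]$, and satisfies $\Delta_A(s)/s\to D_A$ as $s\downarrow0$.

**Lemma 7.** *Let $(T,S)$ be critical, and suppose that one of its sets is flat with offset $c>0$. Put $\theta=1-c^2/\ell^2$, with $\ell$ belonging to that set.*

(a) *If $T$ is flat, then $\theta>0$, and there is a critical pair $(T_*,S_*)$ with*

$$\rho_*^2=\theta\rho^2,\quad d_*=d,\quad\Delta_{T_*}(s)=\Delta_T(s)/\theta,\quad\Delta_{S_*}(s)=\Delta_S(\theta s).$$

(b) *If $S$ is flat, then $\theta\ge0$. If $\theta=0$, then $\operatorname{gap}=0$ and $\Delta_S\equiv0$. If $\theta>0$, there is a critical pair $(T_*,S_*)$ with*

$$\rho_*=\rho,\quad d_*^2=\theta d^2,\quad\Delta_{T_*}(s)=\Delta_T(\theta s),\quad\Delta_{S_*}(s)=\Delta_S(s)/\theta.$$

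*Each new pair satisfies $D_{T_*}D_{S_*}=D_TD_S$ and $\operatorname{gap}\le\operatorname{gap}_*$. If $\operatorname{gap}=0$, then $\operatorname{gap}_*=0$.*

*Proof.* By continuity on $(0,1)$, it suffices to prove the identities for rational $s\in[0,1]$. By Lemma 1, each such value of $\Delta$ is determined by countably many whp events, so it is preserved when a field is frozen at a generic value. We also use the fact that two near-optimal responses satisfy

$$1-\hat r_1\cdot\hat r_2=|r_1-r_2|^2/(2\ell^2)+o(1).\tag{8}$$

(a) After moving $T$ by $o(1)$, write $T=ce+T_*$ with $T_*\subset e^\perp$. The set $T_*$ has radius $\sqrt\theta\rho$ and width $W>0$, so $\theta>0$. Its near-optimal points are the translates of those of $T$, and (8) gives $\Delta_{T_*}=\Delta_T/\theta$.

The field $h_1=Xe$ is independent of the restriction $X_*$ of $X$ to $e^\perp$. Put $S_*=S-ch_1$. Then $\operatorname{dist}(XT,S)=\operatorname{dist}(X_*T_*,S_*)$. For an independent field $h_2$, set $h'=\sqrt{1-\theta}\,h_1+\sqrt\theta\,h_2$. We have

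$$y-\rho h'=(y-ch_1)-\rho_*h_2.$$

Thus $S_*$ has the same responses for $h_2$ as $S$ has for $h'$. Replacing $h_2$ by a $(1-s)$-correlated copy replaces $h'$ by a $(1-\theta s)$-correlated copy. Freezing a generic $h_1$ proves (a).

(b) Write $S=ce+S_*$ with $S_*\subset e^\perp$, and regard $e^\perp$ as the new ambient space. Whp $h'\cdot e=o(1)$, so the responses of $S$ are those of $S_*$ plus $ce+o(1)$. Hence $d_*^2=d^2-c^2=\theta d^2$. By (8), $\Delta_S=\theta\Delta_{S_*}$ if $\theta>0$, and $\Delta_S\equiv0$ if $\theta=0$.

The field $h_1=X^{\rm T}e$ is independent of the projection $X_*$ of $X$ onto $e^\perp$, and

$$|Xu-(ce+y_*)|^2=(h_1\cdot u-c)^2+|X_*u-y_*|^2.\tag{9}$$

Put $h=\sqrt{1-\theta}\,h_1+\sqrt\theta\,h_2$, with $h_2$ an independent field. Take $\delta\to0$ slowly enough for Lemma 1 at all points $1-\theta s$ with $s$ rational. The vector $h_1-\sqrt{1-\theta}\,h$ is independent of $h$. By Lemma 2, whp every $u\in T_\delta(h)$ therefore satisfies

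$$h_1\cdot u=\sqrt{1-\theta}\,W+o(1)=c+o(1).$$

The last equality uses $W=d$. Define

$$T_*=\{u\in T:\ |h_1\cdot u-c|\le\delta_*\},$$

with $\delta_*\to0$ so slowly that $T_\delta(h)\subset T_*$ whp. If $\operatorname{gap}=0$, then by (9) we can also arrange that $T_*$ contains a minimizer of $\operatorname{dist}(Xu,S)$ whp.

If $\theta=0$, choose any $u\in T_*$ as a function of $h_1$. Then $X_*u$ is whp within $o(1)$ of $S_*$, so $\operatorname{gap}=0$.

If $\theta>0$, then on $T_*$ we have $h\cdot u=(1-\theta)W+\sqrt\theta\,h_2\cdot u+o(1)$. It follows that $\max_{T_*}h_2\cdot u=\sqrt\theta\,W+o(1)$ whp. It also follows that, for each fixed $\delta_0>0$, whp

$$T_\delta(h)\subset(T_*)_{\delta_0}(h_2)\subset T_{2\delta_0}(h).$$

Freeze a generic $h_1$. The new pair is critical, and these inclusions give $\Delta_{T_*}(s)=\Delta_T(\theta s)$. The claims about the gap follow from (9). ∎

### Proof of Theorem 1: sufficiency

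Suppose first that $D_0=(D_TD_S)^{1/2}<1$. Fix $0<\tau<2^{-D_0}-1/2$. One of the two sets, say $A$, has $D_A\le D_0$. By Lemmas 3(a) and 4(b), every full $C\subset A$ with $D_C=D_A$ satisfies

$$\Omega_C(0)\ge\Omega_C(2^{-1/2})^2-\tfrac12\ge2^{-D_0}-\tfrac12>\tau.$$

Lemma 5 therefore provides such a $C$ that is flat with offset at least $\tau\ell/2$. Replace $A$ by $C$ and apply Lemma 7.

If $\theta=0$, we are done. Otherwise we obtain a critical pair with the same product of exponents and with no smaller gap, while $\rho^2d^2$ is multiplied by at most $1-\tau^2/4$. Repeat this step. Since $d=W\le K\rho$, the successive values of $d$ tend to zero. By (6), each of them bounds the original gap, which is therefore zero.

If $D_TD_S=1$, take a small $\zeta>0$ and put

$$T^\zeta=\{(\sqrt{1-\zeta}\,u,\sqrt\zeta\rho):u\in T\},\qquad S^\zeta=\{y:\operatorname{dist}(y,S)\le(1-\sqrt{1-\zeta})d\}.$$

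This pair is critical, and $D_{T^\zeta}=(1-\zeta)D_T$. Shortening a near-optimal response of $S$ gives a near-optimal response of $S^\zeta$ with the same direction, so $D_{S^\zeta}\le D_S$. By the first case, the new pair has zero gap. Since $E\|X\|\le K$, the original gap is at most $K\sqrt\zeta$. Let $\zeta\to0$. ∎

### Proof of Theorem 1: necessity

Suppose that $\operatorname{gap}=0$ and $D_TD_S>1$. Choose finite positive numbers $D_1<D_T$ and $D_2<D_S$ with $\gamma=\sqrt{D_1D_2}>1$. There is $s_0\in(0,1)$ such that, for all $s\in[0,1]$,

$$\Delta_T(s)\ge D_1\min(s,s_0),\qquad\Delta_S(s)\ge D_2\min(s,s_0).$$

With one set of the pair held fixed, having zero gap is a divisible property of subsets of the other. Fullness follows from (6). The partition condition follows from concentration, because one cell attains distance $o(1)$ with probability $e^{-o(N)}$. The third condition follows by diagonalization.

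Fix a large integer $M$. Apply Lemma 5 with $\tau=1/M$, first to $T$ and then to $S$. Whenever it produces a flat set, apply Lemma 7 and start again with the new pair. Every pair $(T_*,S_*)$ reached in this way is critical and has zero gap.

Let $\theta_T=\rho_*^2/\rho^2$ and $\theta_S=d_*^2/d^2$, measured against the original pair. By induction from (3) and Lemma 7,

$$\Delta_{T_*}(s)\ge\frac{D_1}{\theta_T}\min(\theta_Ss,s_0),\qquad\Delta_{S_*}(s)\ge\frac{D_2}{\theta_S}\min(\theta_Ts,s_0).\tag{10}$$

In particular, the case $\theta=0$ of Lemma 7 never occurs. At $s=1$, (10) gives

$$\theta_T\ge D_1\min(\theta_S,s_0),\qquad\theta_S\ge D_2\min(\theta_T,s_0).$$

As $D_1D_2>1$, one of $\theta_T,\theta_S$ exceeds $s_0$, and the other is then at least $s_0\min(D_1,D_2)$. Each reduction multiplies $\theta_T\theta_S$ by at most $1-1/(4M^2)$. The procedure therefore stops, at a pair with

$$\Omega_{T_*}(0)\le1/M,\qquad\Omega_{S_*}(0)\le1/M.$$

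For either set, Lemma 4(b) gives $\Omega(M^{-1/2})\le\sqrt{2/M}$. Lemma 3(a) then gives

$$\Omega(t)\le\max\big\{\sqrt{2/M},\ t^{\,1-\log2/\log M}\big\}\le t+\zeta_M,$$

where $\zeta_M$ depends only on $M$ and tends to zero as $M\to\infty$.

By (10), $\Delta_{T_*}(s_0)\Delta_{S_*}(s_0)\ge\gamma^2s_0^2$. Hence one of the two sets also has $\Omega(t)\le1-\gamma s_0$ for all $t\le1-s_0$. Integrating the two bounds gives

$$\int_0^1(\Omega_{T_*}+\Omega_{S_*})\,dt\le1+2\zeta_M-\tfrac12(\gamma-1)^2s_0^2.$$

For large $M$ this contradicts Lemma 6. ∎

### Proof of Theorem 2

Consider a pair with $T\subset\mathcal W$. If it has zero gap, then whp $\varepsilon$ is at most its level plus $o(1)$, because $\mathcal R$ is locally Lipschitz. If it has $d\le W$, the same is true of $\varepsilon^{\rm RS}$: take near-optimal points of $T$ and $S$, and shorten the response by $o(1)$ to meet the constraint in (2).

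Conversely, whp the near-minimizers of both problems have bounded cost and a return path in a fixed ball. Partition the portfolios of bounded cost by the values of $|u|$ and $f(u)$, and this ball by the value of $\mathcal R$, using bins of width $1/N$. There are polynomially many pairs of cells, so concentration holds for all of them simultaneously.

A pair of cells containing a near-minimizer of (1) thus has $E\operatorname{dist}(XT,S)\le N^{-1/3}$. A pair containing a near-minimizer of (2) has

$$E\operatorname{dist}(\rho_Nh',S)\le E\sup_Th\cdot u+N^{-1/3},$$

where $\rho_N$ is a radius in its bin. For each $N$, select a pair of cells with the lowest value of $\sup_Tf+\sup_S\mathcal R$ among those satisfying the respective inequality.

This shows that $\varepsilon$ converges to the least level of pairs with zero gap, that $\varepsilon^{\rm RS}$ converges to the least level of pairs with $d\le W$, and that both levels are attained. By (6), $\bar\varepsilon\ge\bar\varepsilon^{\rm RS}$, with equality exactly when some phase has zero gap. A phase with $W=0$ has zero gap by (6). In a binding problem, Theorem 1 applies to all other phases.

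In case 1, a phase with $d<W$ could be improved by replacing $S$ with $S+(W-d)e$.

In case 2, let $b$ be the limit of $\sup_S|y|$ in a phase. Then $\sqrt\alpha\rho-b\le d\le W\le\rho$. Comparing $S$ with the ball of radius $\sqrt\alpha\rho-W$ gives

$$b=\sqrt\alpha\rho-W,\qquad d=W.\tag{11}$$

The near-optimal points of $S$ are therefore within $o(1)$ of $bh'/|h'|$. If $W>0$, their unit responses are $-h'/|h'|+o(1)$, so $\Omega_S(t)=t$ and $D_S=1$. ∎

## 5. Applications

Suppose that, for every $\delta=o(1)$, whp all responses of $A_\delta(h)$ lie within $o(1)$ of the vector with coordinates $\psi_i(\sqrt Nh_i)/\sqrt N$. Suppose also that the $\psi_i$ come from a fixed finite list of Gaussian-square-integrable functions, each with positive limiting frequency. Let $\langle\cdot\rangle$ average over $i$ and a standard Gaussian argument $g$. The law of large numbers and the Hermite expansion give

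$$D_A=\langle\psi'^2\rangle/\langle\psi^2\rangle.\tag{12}$$

The numerator is infinite if some $\psi_i$ lacks a square-integrable weak derivative, for example if it has a jump.

### Separable costs

Let $\mathcal R(y)=|y|^2/2$, $\alpha>1$, $\Sigma=\operatorname{diag}(v_i)$ and $f=N^{-1}\sum_i\phi_i(w_i)$, with only the budget constraint imposed. Assume that the types $(v_i,\phi_i)$ come from a fixed finite list, each with positive limiting frequency. Assume that each $\phi_i$ is lower semicontinuous, with $|\phi_i(w)|\le K(1+|w|)$.

For $\lambda,b>0$ and $k\in\mathbb R$, put $\rho=\sqrt\alpha\,b/\lambda$ and

$$\psi_i(g)\in\arg\min_w\Big\{\frac{\lambda v_i}{2}w^2-(k+b\sqrt{v_i}\,g)w+\phi_i(w)\Big\}.\tag{13}$$

The RS saddle-point equations are

$$\langle\psi\rangle=1,\qquad\langle v\psi^2\rangle=\rho^2,\qquad\langle\sqrt v\,g\psi\rangle=\sqrt\alpha\rho-b.\tag{14}$$

**Corollary 1.** *In this setting, $\bar\varepsilon^{\rm RS}$ is the least value of $b^2/2+\langle\phi(\psi)\rangle$ over the solutions of (14). If some solution of least value satisfies*

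$$\langle v\psi'^2\rangle\le\langle v\psi^2\rangle,\tag{15}$$

*then $\varepsilon\to\bar\varepsilon^{\rm RS}$ in probability. Otherwise $P(\varepsilon\ge\bar\varepsilon^{\rm RS}+\zeta)\to1$ for some $\zeta>0$. These are ordinary limits.*

The proof is in Appendix A. Inequality (15) is the de Almeida–Thouless condition of the model.

If all costs are convex, then $0\le\psi'\le b/(\lambda\sqrt v)$. The left side of (15) is then at most $\rho^2/\alpha$, so the condition holds. For $\phi_i(w)=\eta c_iw$, equations (14) give $\lambda=\alpha-1$ and

$$\bar\varepsilon=\frac{\alpha-1}{2\langle v^{-1}\rangle}+\eta\frac{\langle v^{-1}c\rangle}{\langle v^{-1}\rangle}-\frac{\eta^2}{2(\alpha-1)}\left(\langle v^{-1}c^2\rangle-\frac{\langle v^{-1}c\rangle^2}{\langle v^{-1}\rangle}\right),$$

which is the formula of [5].

Suppose instead that, for some type, $\phi(w)+Lw^2$ is nonconvex for every $L$. The monotone function $\psi$ must then have a jump. Otherwise it would map onto $\mathbb R$, and $\phi(w)+\lambda vw^2/2$ would have a supporting line at every point. Thus **the RS formula fails for every $\alpha>1$**. This applies to any positive fixed fee for holding an asset.

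It also settles the validity of the RS formula for the cost proposed in [5],

$$\phi_i(w)=\eta\{c_i\max(w,0)-c_i'\max(-w,0)\},\qquad\eta>0.$$

In the present setting, **the formula is exact if and only if $c_i\ge c_i'$ for every type**.

### Arbitrary constraint sets

**Corollary 2.** *Let $T$ be any subset of the unit sphere of $\mathbb R^N$ with $0<W\le\sqrt\alpha$. The following are equivalent:*

1. *$\inf_T|Xu|\to\sqrt\alpha-W$ in probability.*
2. *$\sup_T|Xu|\to\sqrt\alpha+W$ in probability.*
3. *$\Omega_T(t)\ge t$ for all $t\in[0,1]$.*

*Proof.* By (6), whp all values $|Xu|$ lie within $W+o(1)$ of $\sqrt\alpha$. The spheres of radii $\sqrt\alpha\pm W$ each form a critical pair with $T$, and both have $\Omega_S(t)=t$. By Theorem 1, each endpoint is attained exactly when $D_T\le1$. By Lemma 3(a), this is condition 3. ∎

Thus Gordon's lower and upper bounds for restricted singular values are sharp for the same sets, and the condition does not involve $\alpha$.

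As a check, take $T$ to be the whole sphere, and let $S$ be the intersection of $\{y:\min_\mu\sqrt Ny_\mu\ge\kappa\}$ with a large ball. The pair is critical at Gardner's value $\alpha=1/E(\kappa-g)_+^2$. Here $D_T=1$, and (12) with Gaussian integration by parts gives

$$D_S=\frac{P(g<\kappa)}{P(g<\kappa)+\kappa E(\kappa-g)_+}.$$

The gap therefore vanishes exactly when $\kappa\ge0$. This agrees with the transition described by Franz and Parisi [22].

### A nonconvex, nonseparable risk

Let $Q_y$ be the quantile function of the losses $-\sqrt Ny_\mu$. For fixed $0<s_1<s_2<1$, the range value-at-risk is

$$\mathcal R(y)=\frac1{s_2-s_1}\int_{s_1}^{s_2}Q_y(s)\,ds.$$

It is Lipschitz and cash-additive. Let $\bar\varepsilon^{\rm OR}$ be the limit of the annealed value $\inf_u\{E\mathcal R(Xu)+f(u)\}$.

**Corollary 3.** *For this risk, and any cost and feasible set satisfying Assumption A, $\bar\varepsilon^{\rm RS}<\bar\varepsilon^{\rm OR}$ implies $\bar\varepsilon^{\rm RS}<\bar\varepsilon$.*

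In other words, the RS formula is wrong whenever it predicts a gain over the annealed value. The proof is in Appendix B.

## 6. Conclusion

For Gaussian returns and binding problems satisfying Assumption A, we have characterized when the RS formula gives the minimal investment risk with cost. Apart from phases of zero width, the condition is that some phase has $D_TD_S\le1$. The product of the exponents is conserved when the random matrix is revealed one direction at a time. If it is below one, the reduction continues until the target is reached. If it is above one, the reduction stops, and the exponential form of Gordon's inequality excludes the target.

Three questions remain outside these results. We have not computed the true value when the condition fails, nor treated phases with $d<W$. The proof gives no rate of convergence. It also uses the rotation invariance of the Gaussian law, so the general return distributions considered in [5] require a separate argument.

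## Appendix A. Separable Costs

Since $\alpha>1$, whp both $|Xu|$ and $(|h'|-|h|)|u|$ are at least a positive constant times $|u|$. Also $|f(u)|\le K(1+|u|)$. Both problems can therefore be restricted to any sufficiently large fixed ball, and Theorem 2 applies.

For bounded $u$, a budget error of $\zeta N$ can be repaired by shifting $\lceil\zeta N\rceil$ holdings by at most one each. If $\zeta=o(1)$, the growth bound and the Cauchy–Schwarz inequality show that this changes $u$ and $f$ by $o(1)$.

Take a phase. The budget forces $\rho>0$. Define $b>0$ by (11), and put $\lambda=\sqrt\alpha\,b/\rho$. The minimizer in (13) is nondecreasing in $k+b\sqrt{v_i}\,g$, unique apart from countably many values, and asymptotically linear with positive slope. Hence there is a unique $k$ with $\langle\psi\rangle=1$. Put $g_i=\sqrt Nh_i$ and $w_i^*=\psi_i(g_i)$, and define

$$\mathcal H(u)=\tfrac12(\sqrt\alpha|u|-h\cdot u)^2+f(u).$$

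Whp, $\mathcal H\ge\bar\varepsilon^{\rm RS}-o(1)$ at all bounded $u$ with budget error $o(N)$. On $T_\delta(h)$ with $\delta=o(1)$, we have $\mathcal H\le\bar\varepsilon^{\rm RS}+o(1)$. Fix $u\in T_\delta(h)$, with holdings $w_i$.

First, $\max_i|u_i|=o(1)$. Otherwise, setting one coordinate to zero would reduce $|u|$ by a fixed amount, while changing $h\cdot u$, $f$ and the budget per asset by $o(1)$. This would lower $\mathcal H$ by a fixed amount.

Next, let $e_i\ge0$ be the excess of the objective in (13) at $w_i$ over its minimum. Replace each $w_i$ by $w_i^*$ independently with a small fixed probability $\theta$. By the preceding bound and Chebyshev's inequality, $|u|^2$, $h\cdot u$, $f$ and the budget per asset are interpolated linearly, up to $o(1)$. Thus $\mathcal H$ changes by

$$-\frac\theta N\sum_ie_i+O(\theta^2)+o(1).$$

It follows that $\sum_ie_i=o(N)$. Comparing $w_i$ with the minimizers at $g_i\pm s$, and using quadratic growth, gives

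$$|w_i-w_i^*|\le\psi_i(g_i+s)-\psi_i(g_i-s)+Ke_i/s,\qquad w_i^2\le K(1+g_i^2+e_i).$$

Average the first bound, and let $s\downarrow0$ after $N\to\infty$. The second bound provides uniform integrability, so $\sum_i(w_i-w_i^*)^2=o(N)$.

The law of large numbers now gives (14) and $W=\langle\sqrt v\,g\psi\rangle>0$. Together with $\sum_ie_i=o(N)$, it also gives $f(u)=\langle\phi(\psi)\rangle+o(1)$. This solution therefore has value $\bar\varepsilon^{\rm RS}$, and by (12),

$$D_T=\langle v\psi'^2\rangle/\langle v\psi^2\rangle.$$

Conversely, take any solution of (14). Let $S$ be the ball of radius $b$. Let $T$ consist of the feasible portfolios with $|u|=\rho+o(1)$ and $f(u)\le\langle\phi(\psi)\rangle+o(1)$, with slowly decaying errors. Whp $T$ contains the repaired portfolio $w^*$, so $W\ge\sqrt\alpha\rho-b=d$. The value of the solution is therefore at least $\bar\varepsilon^{\rm RS}$. If equality holds, $(T,S)$ is a phase with the same parameters.

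Theorem 2 now gives the criterion (15). Neither this criterion nor $\bar\varepsilon^{\rm RS}$ depends on the ultrafilter, so the conclusions hold as ordinary limits. ∎

## Appendix B. Range Value-at-Risk

A phase with $d=0$ would give $\bar\varepsilon^{\rm OR}\le\bar\varepsilon^{\rm RS}$. Hence every phase is critical.

In a critical pair, $D_T>0$. Otherwise $\Omega_T(1/2)=1$, and some $u$ would whp be near-optimal for both $h$ and $h_{1/2}$. But Lemma 2 gives $h_{1/2}\cdot u=W/2+o(1)$, a contradiction. It therefore suffices to show that $D_S=\infty$.

Let $\Phi$ be the standard Gaussian distribution function, let $Q_0=\rho\Phi^{-1}$, and let $R_0$ be the limit of $\sup_S\mathcal R$. Let $Q^*$ be the $L^2$ projection of $Q_0$ onto the closed convex set of nondecreasing functions whose average over $[s_1,s_2]$ is at most $R_0$.

By rearrangement, $d\ge\sqrt\alpha\,\|Q^*-Q_0\|_2$. Equality holds, because otherwise a bounded part of the sublevel set $\{\mathcal R\le R_0+o(1)\}$ would form with $T$ a phase having $d<W$.

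Since $d>0$, the constraint on the average is active. Thus $Q^*$ is the monotone projection of $Q_0-\nu\mathbf 1_{[s_1,s_2]}$ for a multiplier $\nu>0$. On $(0,s_2)$, the latter function is bounded above by

$$\max\{Q_0(s_1),\,Q_0(s_2)-\nu\}<Q_0(s_2).$$

Its monotone projection on that interval obeys the same bound. Joining this projection to $Q_0$ on $(s_2,1)$ gives a nondecreasing function, which must be $Q^*$. Hence $Q^*$ jumps at $s_2$.

For near-optimal $y\in S$, the projection inequality gives $Q_y\to Q^*$ in $L^2$. Put $g_\mu=-\sqrt Nh'_\mu$. The joint empirical law of $(g_\mu,-\sqrt Ny_\mu)$ converges, with second moments, to an optimal quadratic coupling of its limiting marginals. This coupling is unique and monotone. Consequently,

$$\frac1p\sum_\mu\big(-\sqrt Ny_\mu-Q^*(\Phi(g_\mu))\big)^2\to0.$$

The response is therefore given coordinatewise by a function with a jump, and (12) yields $D_S=\infty$. Theorem 2 completes the proof. ∎
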